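# Bilinear elliptic control with a Gaussian joint chance state constraint at high reliability: limit profile, uniqueness, and location of failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the choice, at quadratic cost, of a potential $u\ge0$ in the equation $-\Delta y+uy=f+\xi$ in dimension at most three. Here $\xi$ is a continuous Gaussian field, and the state must stay below a constant $\bar y>0$ everywhere with probability $p$. We ask what the optimal control converges to as $p\to1$, and where the optimally controlled system fails. Divided by the normal $p$-quantile, optimal controls converge in $L^2$ to $\sigma/\bar y$, where $\sigma$ is the pointwise standard deviation of $\xi$. If the Cameron–Martin space of $\xi$ contains a function that is positive up to the boundary, the problem has exactly one stationary point for $p$ close to one. Under a further nondegeneracy condition, the convergence is bounded and locally uniform, so that no spikes survive the rescaling. In that case, conditionally on failure, the set where the bound is violated shrinks to a random point with density proportional to $\sigma^2$. An example with two random modes shows that, without nondegeneracy, the optimal control can be unbounded for every $p$ close to one.

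## 1. Introduction

A joint chance state constraint requires the random solution of a PDE to respect a bound on the whole domain with a prescribed probability $p$. If the control and a Gaussian noise enter the equation linearly, the feasible controls form a convex set. Much less is known when the control multiplies the state. Henrion, Stadler and Wechsung [11, Sec. 6] computed optimal controls for such a bilinear problem at $p=0.82$, $0.84$ and $0.86$. They found spikes that grow with $p$, attributed them to the unbounded support of the Gaussian law, and left their analysis open.

Here we ask where this family of controls is heading. Does it have a limiting shape as $p\to1$? Is the optimal control unique? On the rare occasions when the optimally controlled system fails, where does it fail?

### 1.1. Problem statement

Let $D\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain, let $f,u_0\in C(\bar D)$, and let $\bar y>0$ be constant. Let $\xi$ be a centered Gaussian random variable in $C(\bar D)$, with covariance operator $\mathcal C_0$ and variance $\sigma(x)^2=\mathbb E\,\xi(x)^2$. A nonzero mean can be absorbed in $f$. For $u\in U_{\rm ad}:=\{u\in L^2(D):u\ge0\}$, the state $y^u$ solves
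$$-\Delta y+uy=f+\xi\ \text{ in }D,\qquad y=0\ \text{ on }\partial D .$$
We study the problem of [11, Example 1.2] with an upper state bound:
$$\min_{u\in U_{\rm ad}}J(u):=\tfrac12\|u-u_0\|_{L^2}^2\quad\text{subject to}\quad Q(u):=\mathbb P\big(\max_{\bar D}y^u>\bar y\big)\le 1-p. \tag{1.1}$$

Let $\mathcal H\subset C(\bar D)$ be the Cameron–Martin space of $\xi$. Some of the results use the following assumptions.

**(A1)** $\mathcal H$ contains a function that is positive on $\bar D$.

**(A2)** $C_c^\infty(D)\subset\mathcal H$, and there are $m$ and $C$ such that $\|\eta\|_{\mathcal H}\le C\|\eta\|_{C^m}$ for all $\eta\in C_c^\infty(D)$.

### 1.2. Related literature

The existence and uniqueness theorems of [11] concern equations whose operator does not depend on the control. Optimality conditions for controls acting as sources are derived in [9, 14] from the spherical-radial decomposition, in [14] by means of adjoint states with measure data. We integrate along a single Gaussian direction, which is the one-dimensional case of the hybrid decomposition of Wang and Stadler [16]. Our first-order condition is of the same type as those in these works.

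The limit $p\to1$ has been studied for finite-dimensional decisions. Large deviation approximations are developed in [13], and scaling laws for values, solutions and feasible sets in [1, 5, 7]. Theorem 2.1 is a scaling law in this spirit. In our setting the rescaled equation is singularly perturbed, and convergence in $L^2$ does not rule out spikes or competing local minimizers, nor does it locate the failures. Those questions require estimates for the multiplier of the chance constraint.

Convexity of chance constraints for large $p$, known as eventual convexity, was proved in [12, 15] under generalized concavity assumptions. We do not show that the feasible set of (1.1) is convex. We bound the failure of convexity of $Q$ and show that the cost compensates for it.

Several tools are borrowed. The log-convexity of the Feynman–Kac formula in the potential is classical. The function $(-\Delta+u)^{-1}1$, which we use to localize the Green kernel, is the landscape function of [8]. Bounding an adjoint state on the support of its multiplier and then applying the maximum principle follows the deterministic argument of Casas, Mateos and Vexler [4].

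### 1.3. Contributions, limitations and overview

Let $\beta\sim\sqrt{2\log(1/(1-p))}$ be the standard normal $p$-quantile. Our *contributions* are as follows.

1. Optimal controls $u_p$ exist, and $u_p/\beta\to\sigma/\bar y$ in $L^2$. The limit depends neither on $f$ and $u_0$ nor on the correlations of $\xi$.
2. Under (A1), for $p$ close to one, problem (1.1) has exactly one stationary point, and hence exactly one local minimizer.
3. Under (A1) and (A2), the convergence is bounded and locally uniform, and the location of a failure has limiting density proportional to $\sigma^2$.
4. Under (A1) alone, $u_p$ can be unbounded for all $p$ close to one.

There are three main *limitations*. First, we give no rates and no explicit thresholds for $p$, so the results do not describe the moderate levels computed in [11]. Second, we treat a constant one-sided bound and keep the constraint $u\ge0$, which the computations in [11] omit. Third, (A1) excludes noise that vanishes on the boundary. For such noise only the first contribution is proved.

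As an *overview*, Section 2 proves existence and the $L^2$ limit. Section 3 derives optimality conditions and proves uniqueness. Section 4 treats pointwise convergence and the location of failures, and Section 5 the example with spikes. A lemma on the multiplier is proved in the appendix.

### 1.4. Examples

**Example 1.1 (Elliptic covariance).** The covariance used in [11] is $\mathcal C_0=(I-\alpha\Delta)^{-2}$ with $\alpha>0$. With homogeneous Neumann or Dirichlet conditions, $(I-\alpha\Delta)^{-1}$ maps $L^2(D)$ into a Hölder space, so $\xi$ is continuous by Kolmogorov's criterion. The space $\mathcal H$ is the domain of the Laplacian, with norm $\|\eta-\alpha\Delta\eta\|_{L^2}$. Thus (A2) holds with $m=2$. In the Neumann case $1\in\mathcal H$, and (A1) holds as well. Truncated Karhunen–Loève expansions of the Neumann field satisfy (A1) but not (A2).

**Example 1.2 (Two random modes).** Let $D$ be the unit ball in dimension two or three, $f=u_0=0$, $\bar y=1$, and
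$$\xi(x)=Z+Z'(1-|x|^2),$$
where $Z$ and $Z'$ are independent standard normal variables. Then (A1) holds and (A2) fails.

### 1.5. Notation glossary

We write $q=1-p$. The standard normal density and tail function are $\phi$ and $\Psi$, so $\Psi(\beta)=q$. The norm and inner product of $L^2(D)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\mathcal K$ is the closed unit ball of $\mathcal H$. Dividing $f$, $\xi$ and $y$ by $\bar y$, **we take $\bar y=1$ outside the statements of the theorems.**

Constants $c,C>0$, and those implied by $O(\cdot)$, do not depend on $p$, on the control, or on the small parameter $\varepsilon$ used below, unless a subscript says so. Thresholds in "for large $\beta$" and terms $o(1)$ may depend on $\varepsilon$ and on other fixed parameters. They are uniform over feasible controls.

## 2. Existence and limit profile for continuous noise

We first recall standard facts about $G_u:=(-\Delta+u)^{-1}$ for $u\in U_{\rm ad}$; see [6] and [10, Ch. 8]. Its kernel is symmetric and positive, and $G_u(x,\cdot)$ is continuous on $\bar D\setminus\{x\}$ and vanishes on $\partial D$. For some $\gamma=\gamma(D)\in(0,1)$,
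$$G_u(x,z)\le G_0(x,z)\le C\min\{|x-z|^{-1},|x-z|^{1-d}\},\qquad \|G_ug\|_\infty+\|G_0g\|_{C^\gamma(\bar D)}\le C\|g\|. \tag{2.1}$$
Let $Y$ be Brownian motion with generator $\Delta$ and exit time $T_D$. The Feynman–Kac formula reads
$$G_ug(x)=\mathbb E_x\int_0^{T_D}\exp\Big(-\int_0^tu(Y_s)\,ds\Big)g(Y_t)\,dt . \tag{2.2}$$
In particular, $G_uu\le1$.

We also use the following facts about Gaussian measures [2]. The norm $\|\xi\|_\infty$ has Gaussian tails, $\mathcal K$ is compact in $C(\bar D)$, and the standard deviation of a continuous linear functional of $\xi$ is its maximum over $\mathcal K$. In particular, $\sigma(x)=\max_{\eta\in\mathcal K}\eta(x)$, and $\sigma$ is continuous. Fix $M$ with $\mathbb P(\|\xi\|_\infty\le M)\ge1/2$. The Gaussian isoperimetric inequality [3] gives
$$\mathbb P\big(\operatorname{dist}_\infty(\xi,t\mathcal K)>M\big)\le\Psi(t)\qquad(t\ge0). \tag{2.3}$$

Let $p\ge1/2$ and let $u$ be feasible. At each point, the mean of $y^u$ plus $\beta$ standard deviations is at most $1$. This means that
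$$G_u(f+\beta\eta)\le1\quad\text{for all }\eta\in\mathcal K. \tag{2.4}$$

**Theorem 2.1.** *Problem (1.1) has a solution for every $p\in(0,1)$. For any choice of solutions $u_p$, as $p\to1$,*
$$\frac{u_p}{\beta}\to\frac{\sigma}{\bar y}\ \text{ in }L^2(D),\qquad \frac{J(u_p)}{\log(1/(1-p))}\to\frac1{\bar y^2}\int_D\sigma^2\,dx=\frac{\operatorname{Tr}\mathcal C_0}{\bar y^2}.$$

*Proof.* For $p\ge1/2$ put $v=\beta\sigma+M+\|f\|_\infty$. By (2.3), $f+\xi\le v$ with probability at least $p$, and then $y^v\le G_vv\le1$. So $v$ is feasible, and the feasible set is nonempty for every $p$.

Let $u_n\rightharpoonup u$ in $U_{\rm ad}$. For each realization, the states $y_n=G_0(f+\xi-u_ny_n)$ are bounded in $C^\gamma$ by (2.1). Every uniform limit point solves the equation for $u$, so $y_n\to y^u$ uniformly. Fatou's lemma gives $Q(u)\le\liminf Q(u_n)$, and a solution exists by the direct method. Comparison with $v$ shows that $\limsup\|u_p\|/\beta\le\|\sigma\|$.

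Let $\eta\in\mathcal K$ and $y=G_{u_p}(f+\beta\eta)$. Applying (2.4) to $\eta$ and $-\eta$ gives $-C\le y\le1$. For $0\le\psi\in C_c^\infty(D)$,
$$\int(f+\beta\eta)\psi=\int y\,(-\Delta\psi)+\int u_py\psi\le C\|\Delta\psi\|_{L^1}+\int u_p\psi .$$
Hence every weak limit point of $u_p/\beta$ is at least $\eta$ almost everywhere. Taking a countable dense set of $\eta$, it is at least $\sigma$. The norm bound forces it to equal $\sigma$, and forces the convergence to be strong. The last claim follows from $\beta^2\sim2\log(1/q)$. ∎

## 3. Ray decomposition and uniqueness

From now on we assume (A1).

### 3.1. General setting

The functions $\mathcal C_0\psi$ with $\psi\in L^2(D)$ are dense in $\mathcal H$. We may therefore fix $e=\mathcal C_0\psi_0$ with $\|e\|_{\mathcal H}=1$ and $\min_{\bar D}e>0$. Note that $\sigma\ge e$. Write
$$\xi=Ze+\zeta,\qquad Z:=\langle\psi_0,\xi\rangle .$$
Then $Z$ is standard normal and independent of $\zeta$. Define
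$$\rho=\rho(u):=\min_{x\in D}\frac{1-G_u(f+\zeta)(x)}{G_ue(x)},\qquad g:=f+\zeta+\rho e,\qquad y^*:=G_ug .$$
The minimum is attained, because the quotient tends to infinity at $\partial D$. The failure event is $F=\{Z>\rho\}$, so $Q(u)=\mathbb E\,\Psi(\rho)$. The critical state $y^*$ satisfies $y^*\le1$, with equality exactly at the minimizing points. We call these *contact points*.

A *selection* is a random contact point $X$ such that $(\zeta,X)$ is independent of $Z$. It may use additional randomness. Given a selection, put
$$b:=\frac1{G_ue(X)},\qquad H:=\frac{\phi(\rho)}{\Psi(\rho)},\qquad R:=1+\|\xi\|_\infty .$$
On $F$ we have $Z-CR\le\rho<Z$, because $f+\xi-CRe\le0$. Moreover $|Z|\le CR$, $\rho\le H\le1+|\rho|$, and $1=G_ug(X)\le C\|g\|_\infty/b$. Thus
$$|\rho|+\|g\|_\infty+b+H\le CR\quad\text{on }F. \tag{3.1}$$

The role of $-Q'(u)$ is played by the bounded linear functional
$$\ell_X(h):=\mathbb E\big[\phi(\rho)\,b\,G_u(hy^*)(X)\big]=\mathbb E\big[1_F\,Hb\,G_u(hy^*)(X)\big],\qquad h\in L^2(D).$$
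We call a feasible control $u$ *stationary* if there are $\lambda\ge0$ and a selection $X$ such that
$$\lambda\,(Q(u)-q)=0,\qquad\langle u-u_0,v-u\rangle\ge\lambda\,\ell_X(v-u)\quad\text{for all }v\in U_{\rm ad}. \tag{3.2}$$
All estimates below are uniform over selections.

### 3.2. Localization and typical failures

For a feasible control $u$, put
$$\tau:=G_u1,\qquad\theta:=\beta\sigma\tau .$$
Feasibility alone forces the Green kernel to have short range.

**Lemma 3.1.** *Fix $r>0$. For large $\beta$ and every feasible $u$,*
$$\tau\le C/\beta,\qquad G_u(x,z)\le\exp(-c_r\sqrt\beta)\ \text{ if }|x-z|\ge r,\qquad \theta\le1+o(1),\qquad 2G_u\tau\ge\tau^2 .$$
*Moreover, $\|G_u\eta-\eta\tau\|_\infty=o(1/\beta)$ uniformly for $\eta$ in a compact subset of $C(\bar D)$.*

*Proof.* The first bound is (2.4) with $\eta=e$, since $f+\beta e\ge c\beta$.

Kill $Y$ at rate $u$ and on $\partial D$, and let $T$ be its lifetime. Then $\mathbb E_xT=\tau(x)$ and $\mathbb E_xT^2=2G_u\tau(x)$, which gives the fourth bound.

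By Markov's inequality and the Markov property, $\mathbb P_x(T>2k\|\tau\|_\infty)\le2^{-k}$. Hence $T>\beta^{-1/2}$ has probability at most $2\exp(-c\sqrt\beta)$. The probability of travelling a distance $r/2$ by time $\beta^{-1/2}$ is at most $C\exp(-cr^2\sqrt\beta)$. The sum of these two bounds controls the probability of reaching $\partial B_{r/2}(x)$ alive. For $|x-z|\ge r$, the strong Markov property and (2.1) bound $G_u(x,z)$ by $C/r$ times this probability. This proves the second bound.

For the last statement, split $\int G_u(x,z)(\eta(z)-\eta(x))\,dz$ at $|x-z|=r$ and use equicontinuity, with $r$ arbitrarily small. Inserting the result in (2.4) and maximizing over $\eta\in\mathcal K$ gives $\theta\le1+o(1)$. ∎

For small $\varepsilon>0$, define the typical event
$$\Omega_\varepsilon:=\{\operatorname{dist}_\infty(\xi/\beta,\mathcal K)\le\varepsilon\}.$$
Choose $r_\varepsilon>0$ such that every function in $\mathcal K$, and hence also $\sigma$, varies by at most $\varepsilon$ between points at distance at most $r_\varepsilon$. For $x\in\bar D$, let $\eta_x$ be the unit vector of $\mathcal H$ given by $\langle\eta,\eta_x\rangle_{\mathcal H}=\eta(x)/\sigma(x)$.

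**Lemma 3.2.** *Fix $N\ge0$ and a small $\varepsilon>0$. For large $\beta$,*
$$\mathbb E[R^N;\Omega_\varepsilon^c]\le q^{1+c\varepsilon}. \tag{3.3}$$
*If $u$ is feasible, then on $F\cap\Omega_\varepsilon$ we have $R\le C\beta$, $|y^*|\le C$, and*
$$g=\beta(\sigma+O(\varepsilon)),\qquad y^*=\theta+O(\varepsilon)\qquad\text{in }D\cap B_{r_\varepsilon}(X), \tag{3.4}$$
$$\theta(X)=1+O(\varepsilon),\qquad H\ge c\beta,\qquad Hb=\beta^2(1+O(\sqrt\varepsilon)). \tag{3.5}$$

*Proof.* With $c=1/(2\|\sigma\|_\infty)$, inequality (2.3) gives
$$\mathbb P(\Omega_\varepsilon^c)\le\Psi((1+c\varepsilon)\beta)\le q^{1+2c\varepsilon}$$
for large $\beta$. Since $R$ has all moments, Hölder's inequality yields (3.3).

On $\Omega_\varepsilon$, write $\xi=\beta(\eta+O(\varepsilon))$ with $\eta\in\mathcal K$. Then $\xi-C\varepsilon\beta e\le\beta\eta$, so (2.4) implies $\rho\ge Z-C\varepsilon\beta$. On $F$ we also have $\rho<Z$. With Lemma 3.1, we obtain
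$$\rho=\beta(\langle\eta,e\rangle_{\mathcal H}+O(\varepsilon)),\qquad g=\beta(\eta+O(\varepsilon)),\qquad y^*=\theta\,\eta/\sigma+O(\varepsilon)\quad\text{in }D. \tag{3.6}$$
Now $y^*(X)=1$, $0\le\theta\le1+\varepsilon$ and $|\eta|\le\sigma$. Hence both $\theta(X)$ and $\eta(X)/\sigma(X)$ equal $1+O(\varepsilon)$. The choice of $r_\varepsilon$ gives (3.4). Furthermore,
$$\|\eta-\eta_X\|_{\mathcal H}^2\le2-2\eta(X)/\sigma(X)=O(\varepsilon). \tag{3.7}$$
It follows that $\rho$, and hence $H$, equals $\beta\,(e(X)/\sigma(X)+O(\sqrt\varepsilon))$. By Lemma 3.1, $\beta/b=\beta e(X)\tau(X)+o(1)=e(X)/\sigma(X)+O(\varepsilon)$. This proves (3.5). ∎

### 3.3. Optimality conditions

**Proposition 3.3.** *For large $\beta$, every local minimizer of (1.1) is stationary, and every stationary control satisfies*
$$Q(u)=q,\qquad0<\lambda\le C/q,\qquad\|u\|\le C\beta .$$

*Proof.* We first find a direction that decreases $Q$. Let $Q(u)=q$, and fix a small $\varepsilon$. On $F\cap\Omega_\varepsilon$, Lemmas 3.1 and 3.2 give
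$$G_uy^*(X)=\beta\sigma(X)\,G_u\tau(X)+O(\varepsilon/\beta)\ge\frac{\theta(X)^2}{2\beta\sigma(X)}-\frac{C\varepsilon}\beta\ge\frac{c_1}\beta .$$
Also $G_u(uy^*)\le G_uu\le1$. For the constant control $\hat v=2\beta/c_1$, the quantity $G_u((\hat v-u)y^*)(X)$ is therefore at least $1$ on $F\cap\Omega_\varepsilon$, and at least $-C\beta R$ on $F$. By (3.1), (3.3) and (3.5),
$$\ell_X(\hat v-u)\ge c\beta^2q\quad\text{for every selection }X. \tag{3.8}$$

Let $u$ be stationary. If $\lambda=0$, then $u=u_0^+$, which is infeasible for large $\beta$ by the first bound of Lemma 3.1. So $\lambda>0$ and $Q(u)=q$. From (3.2) and (3.8),
$$c\beta^2\lambda q\le\langle u-u_0,\hat v-u\rangle\le J(\hat v)-J(u).$$
Since $J(\hat v)\le C\beta^2$, the bounds on $\lambda$ and $\|u\|$ follow.

Now let $u$ be a local minimizer, let $v\in U_{\rm ad}$, and put $h=v-u$. Along the segment from $u$ to $v$, the quantities $|\rho|$, $\|g\|_\infty$ and $b$ are at most $C_{u,v}(1+\|\zeta\|_\infty)$. For fixed $\zeta$, the contact points stay in a compact subset of $D$, since they satisfy $1\le\|g\|_\infty G_01(x)$. By Danskin's theorem, $s\mapsto\rho(u+sh)$ is Lipschitz with constant $C_{u,v}(1+\|\zeta\|_\infty)^2$. Its right derivative at $0$ is the minimum of $G_u(hy^*)/G_ue$ over the contact points. Dominated convergence and a measurable choice of minimizer give
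$$\frac{d}{ds}\Big|_{0+}Q(u+sh)=\max_X\big(-\ell_X(h)\big).$$
In particular, $Q(u)<q$ would imply $u=u_0^+$, which is infeasible. Thus $Q(u)=q$.

The laws of the pairs $(\zeta,X)$ are the probability measures with prescribed first marginal on the closed set $\{(\zeta,x):y^*(x)=1\}\subset C(\bar D)\times\bar D$. They form a convex, weakly compact set. The number $\ell_X(h)$ is a continuous affine function of this law, since its integrand is continuous and bounded by an integrable function of $\zeta$. Hence the functionals $\ell_X$ form a convex, weakly compact subset of $L^2(D)$.

Let $\Sigma$ be the convex hull of $u-u_0$ and all the $-\ell_X$. No direction $v-u$ can strictly decrease both $J$ and $Q$ to first order, so $\max_{S\in\Sigma}\langle S,v-u\rangle\ge0$ for every $v\in U_{\rm ad}$. By the minimax theorem, a single element $S=t(u-u_0)-(1-t)\ell_X$ of $\Sigma$ satisfies $\langle S,v-u\rangle\ge0$ for all $v$. By (3.8), $t>0$. This is (3.2). ∎

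### 3.4. Approximate convexity of the failure probability

For a positive source, (2.2) is convex in $u$. A Gaussian source can change sign, but in a typical failure it is positive near the contact point. By Lemma 3.1, the rest of the domain has very little influence.

**Proposition 3.4.** *Fix $A>0$. For all feasible $u,v$ with $\|v-u\|\le A\beta$ and all selections $X$ for $u$,*
$$Q(v)\ge Q(u)-\ell_X(v-u)-o(q)\,\|v-u\|^2 .$$

*Proof.* Put $h=v-u$, $t=\rho(v)-\rho$ and $a=G_u(hy^*)(X)$, where $\rho=\rho(u)$. Define
$$\Gamma:=\frac{\Psi(\rho+t)}{\Psi(\rho)}-1+Hba .$$
Since $\Gamma$ depends only on $(\zeta,X)$, we have $Q(v)-Q(u)+\ell_X(h)=\mathbb E[1_F\Gamma]$. We use three facts:
$$G_v(g+se)(X)\le1\quad\text{for }s\le t, \tag{3.9}$$
$$\Psi(\rho+s)/\Psi(\rho)\ge\exp(-Hs-s^2/2)\quad\text{for }s\in\mathbb R, \tag{3.10}$$
$$G_v=G_u-G_uhG_u+G_uhG_vhG_u. \tag{3.11}$$
They follow from the definition of $\rho(v)$, from $(\log\Psi)''\ge-1$, and from the resolvent identity, respectively.

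*Step 1: on $F$, $\Gamma\ge-CR^4\|h\|^2$.* By (2.1), (3.1) and the resolvent identity,
$$|a|\le CR\|h\|,\qquad1-G_vg(X)=a+O(R\|h\|^2),\qquad G_ve(X)=1/b+O(\|h\|).$$
Suppose that $R\|h\|\le c$ with $c$ small. Then $s:=(1-G_vg(X))/G_ve(X)$ satisfies $s=ba+O(R^3\|h\|^2)$ and $|s|\le CR^2\|h\|$. By (3.9), $t\le s$, so (3.10) gives
$$\Gamma\ge-Hs-s^2/2+Hba\ge-CR^4\|h\|^2 .$$
If $R\|h\|>c$, then $\Gamma\ge-1-CR^3\|h\|\ge-CR^4\|h\|^2$.

*Step 2: a lower bound for $a$ on $F\cap\Omega_\varepsilon$.* Fix a small $\varepsilon$. By (3.4), $g\ge c_2\beta$ in $D\cap B_{r_\varepsilon}(X)$. Write $g=g_1-g_2$ with $g_1=\max\{g,c_2\beta\}$. Then $0\le g_2\le C\beta$, and $g_2$ vanishes in that ball.

For $|s|\le1$, put $k=\log(1+se/g_1)$. In (2.2), use the inequality
$$\exp\Big(k(Y_{t'})-\int_0^{t'}h(Y_{s'})\,ds'\Big)\ge1+k(Y_{t'})-\int_0^{t'}h(Y_{s'})\,ds' .$$
Together with $g_1k\ge(s-Cs^2/\beta)e$, it gives
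$$G_v(g_1+se)\ge G_ug_1-G_uhG_ug_1+(s-Cs^2/\beta)\,G_ue .$$
Subtract $G_vg_2$, expanded by (3.11), evaluate at $X$, and apply (3.9). With $\mathcal E:=G_uhG_vhG_ug_2(X)$, the result is
$$ba\ge s-Cs^2/\beta-b|\mathcal E|\qquad\text{if }|s|\le1\text{ and }s\le t. \tag{3.12}$$
In the triple integral defining $\mathcal E$, at least one of the three kernels joins points at distance at least $r_\varepsilon/3$. Both $u$ and $v$ are feasible, so Lemma 3.1 and (2.1) give $|\mathcal E|\le C\beta\exp(-c_\varepsilon\sqrt\beta)\|h\|^2$.

*Step 3: on $F\cap\Omega_\varepsilon$, $\Gamma\ge-Hb|\mathcal E|$ for large $\beta$.* Recall that $H\ge c\beta$.

If $|t|\le1$, apply $\exp(-x)\ge1-x+\frac13\min\{x^2,|x|\}$ with $x=Ht+t^2/2$. Here $\min\{x^2,|x|\}\ge Ht^2/2$. By (3.10) and (3.12) with $s=t$,
$$\Gamma\ge\Big(\frac H6-\frac12-\frac{CH}\beta\Big)t^2-Hb|\mathcal E|\ge-Hb|\mathcal E| .$$
If $t>1$, then (3.12) with $s=1$ gives $\Gamma\ge-1+H/2-Hb|\mathcal E|$. If $t<-1$, then (3.10) with $s=-1$ and the bound $|a|\le CA\beta^2$ give $\Gamma\ge\exp(H-\frac12)-1-CA\beta^4\ge0$.

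Combining the steps with (3.3),
$$\mathbb E[1_F\Gamma]\ge-C\big(q\beta^3\exp(-c_\varepsilon\sqrt\beta)+q^{1+c\varepsilon}\big)\|h\|^2 .\qquad∎$$

**Theorem 3.5.** *Assume (A1). There is $p_0<1$ such that, for $p_0\le p<1$, problem (1.1) has exactly one stationary control. It is the global minimizer and the only local minimizer.*

*Proof.* Let $v$ be a global minimizer, let $u$ be stationary, and put $h=v-u$. By Proposition 3.3, $v$ is stationary too, $Q(u)=Q(v)=q$, and $\|h\|\le C\beta$. Proposition 3.4 gives $\ell_X(h)\ge-o(q)\|h\|^2$. Since $\lambda\le C/q$,
$$0\ge J(v)-J(u)=\langle u-u_0,h\rangle+\tfrac12\|h\|^2\ge\big(\tfrac12-o(1)\big)\|h\|^2 .$$
Hence $u=v$. ∎

## 4. Pointwise behavior of the optimal control and location of failures

### 4.1. The multiplier as a measure

Let $u=u_p$, with $\lambda$ and $X$ from (3.2). Put $\Lambda:=\lambda1_FHb$ and
$$\mu(B):=\mathbb E[\Lambda;X\in B],\qquad W(z):=\mathbb E\big[\Lambda\,G_u(X,z)\,y^*(z)\big].$$
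The function $W$ represents $\lambda\ell_X$, so (3.2) says that
$$u=(u_0+W)^+. \tag{4.1}$$
Since $y^*\le1$, we have $W\le G_0\mu$. Lemma 3.2, Proposition 3.3 and (2.1) then give
$$\mu(D)\le C\beta^2,\qquad\|u\|_{L^k}\le C_k\beta^2\quad(1\le k<3). \tag{4.2}$$
The next lemma, proved in the appendix, shows that nondegenerate noise keeps $\mu$ from concentrating on very small balls.

**Lemma 4.1.** *Assume (A1) and (A2), and fix $\nu>0$. For large $\beta$, every ball $B$ of radius $r\le q^\nu$ satisfies $\mu(B)\le r^{d-1/2}$.*

By (2.1), $G_0(x,z)^{9/8}\le C|x-z|^{3/4-d}$. Sum over dyadic annuli inside $B_{q^\nu}(z)$ and use (4.2) outside. This bounds $\int G_0(x,z)^{9/8}d\mu(x)$ by $C+C\beta^2q^{-3\nu}$. Since $\nu$ is arbitrary,
$$\sup_z\int G_0(x,z)^{9/8}\,d\mu(x)\le q^{-o(1)}. \tag{4.3}$$

### 4.2. Absence of spikes

**Theorem 4.2.** *Assume (A1) and (A2). For $p$ close to one, $u_p\in C(\bar D)$ and $u_p=u_0^+$ on $\partial D$. As $p\to1$,*
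$$\frac{u_p}\beta\le\frac\sigma{\bar y}+o(1)\ \text{ uniformly on }\bar D,\qquad\frac{u_p}\beta\to\frac\sigma{\bar y}\ \text{ locally uniformly in }D .$$

*Proof.* Fix a small $\varepsilon$, and put $\mu_\varepsilon(B):=\mathbb E[\Lambda;\Omega_\varepsilon,X\in B]$ and $w:=G_u\mu_\varepsilon$. By (4.3), (3.1) and Hölder's inequality, the integrands defining $W(z)$ and $w(z)$ are uniformly integrable over $z$. Also, $\mu$ has no atoms. Thus $W$ and $w$ are continuous on $\bar D$ and vanish on $\partial D$. With (4.1), this proves the first assertion.

The contribution of $\Omega_\varepsilon^c$ to $|W(z)|$ is at most
$$C\Big(\int G_0(x,z)^{9/8}d\mu(x)\Big)^{8/9}\,\mathbb E[\Lambda R^9;\Omega_\varepsilon^c]^{1/9}\le q^{c\varepsilon/9-o(1)}=o(1).$$
On $\Omega_\varepsilon$, use (3.4) when $|z-X|<r_\varepsilon$, and Lemma 3.1 with (4.2) otherwise. This gives
$$W=(\theta+O(\varepsilon))\,w+o(1)\quad\text{uniformly on }\bar D. \tag{4.4}$$

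*Upper bound.* At a contact point we have $u(X)\le g(X)$. Otherwise, by continuity, $\Delta y^*=uy^*-g$ would be positive near an interior maximum. By (3.4), (3.5) and continuity,
$$u\le\beta(\sigma+C\varepsilon),\qquad\theta\ge1-C\varepsilon\qquad\text{on }\operatorname{supp}\mu_\varepsilon .$$
Since $W\le u-u_0$, (4.4) yields $w\le\beta(\sigma+C_3\varepsilon)$ on this support.

Choose a polynomial $P$, independent of $p$, with $\sigma+C_3\varepsilon\le P\le\sigma+2C_3\varepsilon$ on $\bar D$. The function $\bar w=\beta(P+\|\Delta P\|_\infty\tau)$ satisfies $(-\Delta+u)\bar w\ge0$. It dominates $w$ on $\partial D$ and on $\operatorname{supp}\mu_\varepsilon$, and $(-\Delta+u)w=0$ elsewhere. The maximum principle gives $w\le\bar w$ in $D$. Using $\tau\le C/\beta$, $\theta\le1+o(1)$, (4.1) and (4.4), we obtain
$$w\le\beta(\sigma+C\varepsilon),\qquad u\le\beta(\sigma+C\varepsilon)\qquad\text{on }\bar D. \tag{4.5}$$

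*Lower bound.* Choose a polynomial $P_1=\sigma+O(\varepsilon)$ with $u\le\beta P_1$ for large $\beta$, and a cutoff $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$. Then $(-\Delta+u)(\chi/P_1)\le\beta+C_{\varepsilon,\chi}$, so that $\chi/P_1\le(\beta+C_{\varepsilon,\chi})\tau$. As $\varepsilon$ and $\chi$ are arbitrary, $\theta\to1$ locally uniformly. By (4.1), (4.4) and (4.5), on each compact subset of $D$ and for large $\beta$,
$$u=w+O(\varepsilon\beta). \tag{4.6}$$

Let $x$ range over a compact subset of $D$, and let $\psi$ be a standard radial mollifier centered at $x$, with radius $s=\sqrt{\varepsilon/\beta}$. On its support, $\beta\tau=1/\sigma(x)+o(1)$. Testing $-\Delta\tau+u\tau=1$ with $\psi$, and using $\|\Delta\psi\|_{L^1}\le C\beta/\varepsilon$, gives
$$\int u\tau\psi=1+\int(\tau-\tau(x))\Delta\psi=1+o(1).$$
Therefore $\int u\psi=\beta(\sigma(x)+o(1))$. By (4.5), $\Delta w\le uw\le C\beta^2$ in the sense of distributions. The mean value inequality and (4.6) give
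$$w(x)\ge\int w\psi-C\beta^2s^2\ge\beta(\sigma(x)-C\varepsilon). \tag{4.7}$$
By (4.6), the same bound holds for $u(x)$. Letting $\varepsilon\to0$ completes the proof. ∎

The spikes computed in [11] sit near the maxima of the mean state, whose positions are set by $f$. Under (A1) and (A2), every interior feature caused by $f$ has height $o(\beta)$, while the control as a whole grows like $\beta$.

### 4.3. Where the optimally controlled system fails

**Theorem 4.3.** *Assume (A1) and (A2), and let $V_p=\{x\in D:y^{u_p}(x)>\bar y\}$. Condition on $V_p\neq\emptyset$ and let $p\to1$. Then the diameter of $V_p$ tends to zero in probability, and any measurably chosen point of $V_p$ converges in distribution to the law*
$$\frac{\sigma(x)^2\,dx}{\int_D\sigma^2}.$$

*Proof.* Fix $\psi\in C(\bar D)$, and let the constants depend on $\psi$. By symmetry of the kernel,
$$\int\psi\sigma w\,dx=\mathbb E\big[\Lambda\,G_u(\psi\sigma)(X);\Omega_\varepsilon\big].$$
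By (4.5) and (4.7), the left side is $\beta(\int\psi\sigma^2+O(\varepsilon))$ for large $\beta$. On $F\cap\Omega_\varepsilon$, Lemmas 3.1 and 3.2 give
$$\Lambda=\lambda\beta^2(1+O(\sqrt\varepsilon)),\qquad\beta\,G_u(\psi\sigma)(X)=\psi(X)+O(\varepsilon).$$
Since $\mathbb P(F)=q$ and $\mathbb P(\Omega_\varepsilon^c\mid F)\to0$, it follows that
$$\int\psi\sigma^2+O(\varepsilon)=\lambda q\,\big(\mathbb E[\psi(X)\mid F]+O(\sqrt\varepsilon)\big).$$
The choice $\psi=1$ shows that $\lambda q\to\int\sigma^2$. General $\psi$ then shows that the conditional law of $X$ has the stated limit.

It remains to show that $V_p$ is close to $X$. On $F\cap\Omega_\varepsilon$ we have $y^u=y^*+(Z-\rho)G_ue=y^*+O(\varepsilon)$. If $z\in V_p$, then (3.6) gives $\eta(z)/\sigma(z)=1+O(\varepsilon)$. As in (3.7), we obtain $\|\eta_z-\eta_X\|_{\mathcal H}=O(\sqrt\varepsilon)$.

The map $x\mapsto\eta_x$ is continuous on $\bar D$. By (A2), $\eta_x\ne\eta_z$ whenever $x\in D$ and $z\in\bar D\setminus\{x\}$. Given a compact set $D'\subset D$ and $r>0$, we can therefore choose $\varepsilon$ so small that, on $F\cap\Omega_\varepsilon$, $X\in D'$ implies $V_p\subset B_r(X)$. The limit law of $X$ gives no mass to $\partial D$, so the theorem follows. ∎

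Together, Theorems 2.1 and 4.3 say that each region's share of the failures is asymptotically equal to its share of the control cost.

## 5. Spikes for degenerate noise

**Proposition 5.1.** *In Example 1.2, $u_p\notin L^\infty(D)$ for every $p$ close to one.*

*Proof.* Put $\psi=1-|x|^2$ and take $e=1$, so that $\zeta=Z'\psi$. By Theorem 3.5, $u=u_p$ is unique, and hence radial. Suppose that it is bounded. In this proof, constants may depend on $p$. The functions $\tau$ and $G_u\psi$ are radial and belong to $C^1(\bar D)$, and $|\tau'(r)|\le Cr$.

Let $k=G_u\psi/\tau$ and $\omega(r)=r^{d-1}\tau^2k'$. Then
$$\omega(0)=\omega(1)=0,\qquad\omega'=r^{d-1}\tau\,(k-\psi).$$
We claim that $\omega<0$ on $(0,1)$. Otherwise $\omega$ attains a nonnegative maximum at an interior point. There $k=\psi$ and $k'\ge0>\psi'$, so $\omega'>0$ just to the right, a contradiction. Thus $k$ is strictly decreasing. Moreover $k(0)<1=\psi(0)$, so integration gives $k'(r)\le-cr$ near $0$.

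The contact points minimize $1/\tau-Z'k$. For all sufficiently large $Z'$, the bounds just obtained make the origin the only minimizer. Since $\lambda>0$, it follows that $\mu(\{0\})=\lambda\,\mathbb E[\phi(\rho)b;X=0]>0$.

As $u$ is bounded, $y^*(z)\ge1-CR|z-X|$ on $F$. By (4.1) and (2.1),
$$u\ge W\ge G_u\mu-C\,\mathbb E[\Lambda R]\ge\mu(\{0\})\,G_u(0,\cdot)-C .$$
The function $G_u(0,\cdot)$ differs from $G_0(0,\cdot)$ by the bounded function $G_0(uG_u(0,\cdot))$. It is therefore unbounded for $d\ge2$, a contradiction. ∎

Thus (A2) cannot be omitted from Theorem 4.2. The mechanism suggested in [11] does occur: arbitrarily large Gaussian values create a true singularity in this example, because they always push the contact point to the same place.

## Appendix

*Proof of Lemma 4.1.* Let $B=B_r(x_0)$ with $r\le q^\nu$. Put
$$L=r^{-\kappa},\qquad r_0=\tfrac12L^{-2/\gamma},\qquad s=L^{-11}r_0 ,$$
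where $\kappa\in(0,1/2)$ is small and depends only on $D$ and $m$. In particular, we require $\kappa(11+2/\gamma)<1$, so that $2r\le s$ for large $\beta$. Constants may depend on $\nu$ and $\kappa$, but the exponents in $L^{O(1)}$ depend only on $D$ and $m$. Since $L\ge q^{-\kappa\nu}$, the number $L$ eventually exceeds every fixed power of $\beta$.

The plan is to show that a contact point in $B$ confines $\xi$ to a set with many disjoint translates. Such a set must have small probability.

*Step 1: a contact point makes the state flat.* Let $\mathcal A$ be the event that $X\in B$ and $|\rho|+\|g\|_\infty+b\le L$. It depends only on $(\zeta,X)$. By (3.1), its complement contributes to $\mu(B)$ at most
$$Cq^{-1}\,\mathbb E[R^2;CR>L]\le Cr^{-1/\nu}\exp(-cL^2)\le r^d .$$

On $\mathcal A$, the identity $y^*=G_0(g-uy^*)$ gives $\|y^*\|_{C^\gamma}\le C\beta L\le L^2$. Since $y^*(X)=1$, the ball $B_{2r_0}(X)$ lies in $D$, and $y^*>0$ there. We may therefore assume that $B_{r_0}(x_0)\subset D$, as otherwise $\mathcal A$ is empty.

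In $B_{2r}(X)\supset B$, the function $1-y^*$ is nonnegative, vanishes at $X$, and satisfies $\Delta(1-y^*)=g-uy^*\le L$. Its mean over $B_{2r}(X)$, and hence over $B$, is thus at most $CLr^2$.

Let $\mathcal F=\{\eta\in C(\bar D):\max G_u(f+\eta)>1\}$. If $\mathcal A$ occurs and $\rho<Z\le\rho+r^2$, then for a suitable $C_4$ the field $\xi$ belongs to
$$S:=\Big\{\eta\in\mathcal F:\ \frac1{|B|}\int_B|1-G_u(f+\eta)|\le C_4Lr^2\Big\}.$$
On $\mathcal A$, the conditional probability of $\rho<Z\le\rho+r^2$ given $(\zeta,X)$ is at least $cr^2\phi(\rho)$. Hence
$$\mu(B)\le r^d+\lambda\,\mathbb E[\phi(\rho)b;\mathcal A]\le r^d+Cq^{-1}Lr^{-2}\,\mathbb P(\xi\in S). \tag{A.1}$$

*Step 2: disjoint translates of $S$.* Fix $\chi\in C_c^\infty(B_1(0))$ equal to $1$ on $B_{1/2}(0)$. For $a=(a_0,a')\in\mathbb R\times\mathbb R^d$, define
$$P_a(x)=\chi\Big(\frac{x-x_0}s\Big)\Big(a_0+a'\cdot\frac{x-x_0}s\Big),\qquad\eta^a=-\Delta P_a,\qquad v_a=G_u(uP_a).$$
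Then $G_u\eta^a=P_a-v_a$, and (A2) gives $\|\eta^a\|_{\mathcal H}\le Cs^{-m-2}|a|$.

By (4.2), $\|u\|_{L^k}\le L$ for $k=5/2$ and for $k=3/(1+\kappa)$. With the first exponent, Hölder's inequality gives
$$\|v_a\|_\infty\le C|a|\,\|u\|_{L^2(B_s(x_0))}\le CLs^{1/10}|a|\le|a|/2 .$$
With the second, $-\Delta v_a=u(P_a-v_a)$ has $L^k$ norm at most $CL|a|$. The interior $W^{2,k}$ estimate on $B_{r_0}(x_0)$ [10, Thm. 9.11] and the embedding $W^{2,k}\subset C^{0,1-\kappa}$ then yield
$$|v_a-v_a(x_0)|\le CLr_0^{-1}r^{1-\kappa}|a|=CL^{-9}|a|\,r/s\quad\text{in }B .$$

Put $\tilde a=(a_0-v_a(x_0),a')$. The map $a\mapsto\tilde a$ is linear and satisfies $|\tilde a-a|\le|a|/2$. It is therefore bijective, and $|a|\le2|\tilde a|$. In $B$,
$$G_u\eta^a=\tilde a_0+\tilde a'\cdot(x-x_0)/s+O(L^{-9}|\tilde a|\,r/s).$$
The mean absolute value of the affine part over $B$ is at least $c(|\tilde a_0|+|\tilde a'|r/s)$, which absorbs the error. Hence
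$$\frac1{|B|}\int_B|G_u\eta^a|\ge c\,(|\tilde a_0|+r|\tilde a'|). \tag{A.2}$$

Let $\tilde a$ run over the points of the grid $L^2r^2\mathbb Z\times L^2r\mathbb Z^d$ with $|\tilde a|\le s^{m+3}$. Their number $N$ satisfies
$$L^{-O(1)}r^{-d-2}\le N\le r^{-5},$$
and each corresponding $\eta^a$ lies in $\mathcal K$. For the difference of two distinct grid points, the right side of (A.2) is at least $cL^2r^2>2C_4Lr^2$. The $N$ sets $S+\eta^a$ are therefore disjoint.

*Step 3: counting.* The Cameron–Martin formula and Hölder's inequality give, for Borel sets $E$, $t\in(0,1)$ and $\eta\in\mathcal H$,
$$\mathbb P(\xi\in E+\eta)\le\exp\big(\|\eta\|_{\mathcal H}^2/(2t)\big)\,\mathbb P(\xi\in E)^{1-t}. \tag{A.3}$$
Take $t=\kappa/(5+2/\nu)$, and let $C_5=\max_{\bar D}\sigma/e$. Then $\eta^a+C_5e\ge0$. Adding a nonnegative function preserves membership of $\mathcal F$, so all the sets $S+\eta^a$ lie in $\mathcal F-C_5e$. By (A.3), this set has probability at most $Cq^{1-t}$.

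One of the $N$ disjoint translates thus has probability at most $Cq^{1-t}/N$. Translating it back with (A.3),
$$\mathbb P(\xi\in S)\le C\big(q^{1-t}/N\big)^{1-t}\le Cq^{-2t}N^t\,\frac qN\le\frac{CLq}N .$$
Now (A.1) gives $\mu(B)\le L^{O(1)}r^d$, which is at most $r^{d-1/2}$ if $\kappa$ is small enough. ∎
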